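# The Price of Contraction in Factored Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A factored linear model reduces planning to value iteration on a set of anchor states, provided that its compressed Bellman operator is a contraction in some Banach lattice norm. We ask how many anchors this proviso costs. Without it, $d$ anchors suffice to reproduce the transitions of any MDP exactly on a given $d$-dimensional space of value functions. With it, for a fixed discount factor $\gamma$ and a fixed number $A$ of actions, the worst-case number of anchors in weighted supremum norms is $\exp\big((1+o(1))\log^2 d/(4\log(1/\gamma))\big)$. When the lattice norm may be chosen freely, there is a threshold: the number is $\Theta(d)$ if $A\gamma^2<1$, and $\exp\big((\log d)^{3/2+o(1)}\big)$ if $A\gamma^2>1$. General lattice norms thus improve superpolynomially on Lyapunov weights, but above the threshold none of them yields models of polynomial size.

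## 1 Introduction

Many methods of model-based reinforcement learning plan on a small set of states and extend the result to the others. Kernel-based reinforcement learning (Ormoneit and Sen, 2002) is an early example, and the factored linear models of Yao et al. (2014) give a common description of such methods. Ávila Pires and Szepesvári (2016) bounded the policy error of these models under a weak stability condition: only the operator acting on *compressed* value functions has to be a contraction, and its norm can be that of any Banach lattice. They treat supremum, weighted supremum and $L^p$ norms. On the compressed space they favor weighted supremum norms, regarding the condition as restrictive in $L^p$.

Their bounds require a model that is both contractive and accurate. Either property alone can be had with few anchors. How large must a model be to have both? And does the freedom to choose a Banach lattice make it any smaller?

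**Contributions.** We answer these questions for models that are exact on a $d$-dimensional space of candidate value functions. The worst-case sizes are as follows.

| Norm on the compressed space | Number of anchors |
|---|---|
| No contraction required | $d$ |
| Supremum norm (baseline, Proposition 2) | $\exp(\Theta(d))$ |
| Best weighted supremum norm (Theorem 3) | $\exp\Big((1+o(1))\frac{\log^2d}{4\log(1/\gamma)}\Big)$ |
| Best lattice norm, $A\gamma^2<1$ (Theorem 6) | $\Theta(d)$ |
| Best lattice norm, $A\gamma^2>1$ (Theorems 6 and 7) | $\exp\big((\log d)^{3/2+o(1)}\big)$ |

The main result is the last line. Its upper bound uses a norm that alternates maxima over actions with quadratic means over successors. Its lower bound holds for all lattice norms at once, even when the anchors, the signed transition weights and the norm are chosen with full knowledge of the MDP. With twice as many actions it holds for arbitrary norms (Theorem 10).

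Sections 2 and 3 introduce MDPs and factored linear models, and Section 4 states the assumptions. The results and their proofs are in Section 5, and Section 6 discusses related work and limitations. Technical lemmas are proved in the appendix.

## 2 Markov Decision Processes

**Markov Decision Processes.** An MDP has a finite state space $\mathcal X$, actions $\mathcal A=\mathbb Z_A$, stochastic matrices $P^a$, rewards $r^a\in\mathbb R^{\mathcal X}$ and a discount factor $\gamma\in(0,1)$. The optimal value function $V^*$ is the fixed point of $\mathcal TV=\max_a(r^a+\gamma P^aV)$, and $V^\pi$ is the value function of a policy $\pi$. Maxima, squares and absolute values of vectors are taken componentwise. For a measure $p$ we write $pf=\sum_xp(x)f(x)$.

**Spaces of value functions.** We are given a subspace $\mathcal F\subseteq\mathbb R^{\mathcal X}$ with $1\le\dim\mathcal F\le d$, such as the span of $d$ features. Throughout, $A$ and $\gamma$ are fixed and $d\to\infty$. Implied constants may depend on $A$ and $\gamma$, but never on $|\mathcal X|$. Logarithms without a subscript are natural.

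**The register MDP.** Our two main lower bounds use the same dynamics. Given integers $m,L\ge1$, let $\Sigma=\mathcal A\times\{0,1\}^m$ and $\mathcal X=\Sigma^L$. Action $a$ moves $(x_1,\dots,x_L)$ to $((a,z),x_1,\dots,x_{L-1})$, where the *noise* $z$ is uniform on $\{0,1\}^m$. The state lists the last $L$ actions and noises, youngest first.

## 3 Factored Linear Models

A factored linear model approximates $P^a$ by $Q^aR$. It has a finite set $\mathcal I$ of *anchors*, placed at states $x(i)$, and its *size* is $|\mathcal I|$. The right factor is the point evaluator $(RV)_i=V(x(i))$. The left factors $Q^a:\mathbb R^{\mathcal I}\to\mathbb R^{\mathcal X}$ are arbitrary linear maps. With $K^a=RQ^a$, one solves

$$u^*=\hat{\mathcal T}u^*,\qquad \hat{\mathcal T}u=\max_a(Rr^a+\gamma K^au).$$

The model's value function is $U^*=\max_a(r^a+\gamma Q^au^*)$, and its policy $\hat\pi$ selects the maximizing actions.

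Ávila Pires and Szepesvári allow $R$ to be any linear join-homomorphism, and show that such a map is a point evaluator with nonnegatively scaled coordinates. Zero coordinates can be deleted, and positive scales can be absorbed into the norm. For weighted supremum and lattice norms, point evaluators therefore lose no generality.

We allow anchors to be *clones*. A clone of $x$ is an added state that no transition enters and that has the same outgoing transitions, rewards and feature values as $x$. Cloning changes neither $d$ nor any value function. Its effect is that several anchors may sit at one state, and that the rows of $K^a$ may be chosen separately from each other and from the rows of $Q^a$ at the original states. All our lower bounds hold with this extra freedom.

**Example 1 (Interpolation).** Choose at most $d$ anchors so that $R$ is injective on $\mathcal F$. Let $E$ be a linear map into $\mathcal F$ with $ERf=f$ for $f\in\mathcal F$, and put $Q^a=P^aE$. Then $Q^aR=P^a$ on $\mathcal F$, but value iteration may diverge.

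**Example 2 (Averagers).** If each $Q^a$ is stochastic, then $\hat{\mathcal T}$ is a contraction in the supremum norm (Gordon, 1995), but the model may be inaccurate on $\mathcal F$.

## 4 Assumptions

The first assumption expresses accuracy. It is value equivalence with respect to $\mathcal F$ (Grimm et al., 2020).

**Assumption 1 (Exactness).** For all $f\in\mathcal F$ and $a\in\mathcal A$, we have $Q^aRf=P^af$ and $K^aRf=RP^af$.

The second expresses stability. A norm on $\mathbb R^{\mathcal I}$ is a *lattice norm* if $|u|\le|v|$ implies $\|u\|\le\|v\|$. For $\pi:\mathcal I\to\mathcal A$, let $K^\pi$ be the matrix whose $i$th row is that of $K^{\pi(i)}$. The operator norm associated with the mixed max-norm of Ávila Pires and Szepesvári is

$$\|K\|=\sup_{\|u\|\le1}\Big\|\max_a|K^au|\Big\|=\max_\pi\|K^\pi\|.$$

For the weighted supremum norm $\max_i|u_i|/\eta_i$, it equals $\max_{i,a}\sum_j|K^a_{ij}|\eta_j/\eta_i$.

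**Assumption 2 (Compressed contraction).** We have $\alpha:=\gamma\|K\|<1$.

This is the contraction hypothesis of their main lemma. It is weaker than $\|K\|\le1$, and for weighted supremum norms it is their Lyapunov condition on $\eta$. Given Assumption 2, exactness has an operational meaning: it holds if and only if $U^*=V^*$, at clones too, for every reward function with $V^*\in\mathcal F$ (Appendix B).

Let $n_{\rm lat}(d)$ be the least $n$ such that every MDP and every $\mathcal F$ admit a model of size at most $n$ satisfying both assumptions in some lattice norm. Define $n_{\rm w}(d)$ and $n_\infty(d)$ in the same way for weighted supremum norms and for the supremum norm. Then

$$d\le n_{\rm lat}(d)\le n_{\rm w}(d)\le n_\infty(d),$$

where the first inequality follows by taking each $P^a$ to be the identity.

## 5 Results

We first record what the assumptions guarantee and what standard arguments give. We then treat weighted supremum norms, and finally general lattice norms.

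### 5.1 A viability result

The following is a version of the contraction argument of Ávila Pires and Szepesvári. It shows that one exact model serves every reward function whose optimal value function is close to $\mathcal F$.

**Proposition 1.** *Under Assumptions 1 and 2, $u^*$ exists and is unique. Suppose also that $\|RV\|\le\|V\|_\infty$ for all $V$, and that $|Q^au|\le B\|u\|$ at the original states for all $u$ and $a$. Then, with $\epsilon=\min_{f\in\mathcal F}\|V^*-f\|_\infty$,*

$$\|V^*-V^{\hat\pi}\|_\infty\le\frac{2\gamma}{1-\gamma}\Big(1+\frac{2B}{1-\alpha}\Big)\epsilon .$$

The models built for Theorems 3 and 6 meet these conditions with $B=O(\sqrt d)$ and with $\alpha$ bounded away from one.

*Proof.* The operator $\hat{\mathcal T}$ is an $\alpha$-contraction. Let $f$ attain $\epsilon$. Exactness gives $\hat{\mathcal T}Rf=R\mathcal Tf$, and $\|\mathcal Tf-f\|_\infty\le2\epsilon$, so $\|u^*-Rf\|\le2\epsilon/(1-\alpha)$. Since

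$$Q^au^*-P^aV^*=Q^a(u^*-Rf)+P^a(f-V^*),$$

the model's action values are within $\gamma(1+2B/(1-\alpha))\epsilon$ of the optimal ones. The greedy policy loses at most twice this amount per step. ∎

### 5.2 Previous results on the number of anchors

The usual way to obtain both assumptions is to choose anchors whose feature vectors contain all other feature vectors in their convex hull, or in a slightly enlarged symmetric hull. Conditions of this type appear in Tsitsiklis and Van Roy (1996), Zanette et al. (2019) and Shariff and Szepesvári (2020). Such sets can be very large, and standard arguments show that the unweighted supremum norm permits nothing better (Appendix B).

**Proposition 2 (Baseline).** $\log n_\infty(d)=\Theta(d)$.

Two other sources of stability are known. For a single policy, least squares under the stationary distribution is stable (Tsitsiklis and Van Roy, 1997). With several actions, sufficiently deep lookahead offsets the expansion caused by linear fitting (Winnicki et al., 2021). Our upper bounds build on these two ideas and on the sparse trees of Kearns et al. (2002).

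### 5.3 Bounds for weighted supremum norms

**Theorem 3 (Weighted supremum norms).** *For every $A\ge1$ and $\gamma\in(0,1)$,*

$$\log n_{\rm w}(d)=(1+o(1))\,\frac{\log^2d}{4\log(1/\gamma)} .$$

Lyapunov weights therefore reduce the size from exponential to quasi-polynomial. They cannot reduce it further, even when there is a single action.

All our upper bounds use the next lemma, which is proved in Appendix A. A *$k$-sample* is the uniform distribution on a list of $k$ states, with repetitions allowed.

**Lemma 4.** *There are a set $S$ of at most $d^2$ states and a distribution $\rho_0$ with support $S$ such that, with $|u|_S=(\rho_0u^2)^{1/2}$, the following hold.*

*(a) For all $f\in\mathcal F$, $\|f\|_\infty\le\sqrt d\,|f|_S$.*

*(b) For every distribution $p$ and every $k\ge1$, some $k$-sample $\hat p$ satisfies $|(p-\hat p)f|\le\sqrt{d/k}\,|f|_S$ for all $f\in\mathcal F$.*

*(c) For any distributions $p_1,\dots,p_N$ with $N\ge25d^2k^2$, some $k$-samples $\hat p_1,\dots,\hat p_N$ satisfy*

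$$\frac1N\sum_i\big((p_i-\hat p_i)f\big)^2\le\frac1k\Big(\frac1N\sum_i\hat p_if^2+|f|_S^2\Big)\qquad\text{for all }f\in\mathcal F.$$

A linear map on a subspace of a Euclidean space extends to the whole space with the same norm, by composition with the orthogonal projection. In particular, a functional on $\mathcal F$ bounded by $c|f|_S$ extends to a row supported on $S$ and bounded by $c|u|_S\le c\max_S|u|$. We call this a *base row of norm $c$*. By (a), each functional $f\mapsto(P^af)(x)$ has a base row of norm $\sqrt d$.

The lower bound uses the following theorem on Gelfand widths.

**Lemma 5 (Kashin, 1977; Garnaev and Gluskin, 1984).** *There is an absolute constant $C_0$ such that, for all $N,k\ge1$, some subspace $\mathcal G\subseteq\mathbb R^N$ of dimension at most $k$ satisfies*

$$\|v\|_2\le C_0\sqrt{\log(eN)/k}\;\|v\|_1\qquad\text{for all }v\perp\mathcal G.$$

*Proof (of Theorem 3).* **Upper bound.** Fix $\beta>1$ and $\delta>0$ with $\gamma(\beta+\delta)<1$. Let $T$ be the least integer with $\beta^T\ge\sqrt d$. The anchors are the nodes of a forest of depth $T$ with root set $S$, and a node at depth $t$ has weight $\beta^t$.

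Consider a node at state $x$ and depth $t<T$, and an action $a$. Its $a$-children form the $k_t$-sample that Lemma 4(b) gives for $P^a(\cdot|x)$, where $k_t=\lceil d/(\delta\beta^t)^2\rceil$. Its row of $K^a$ is the average over these children, plus a base row of norm $\delta\beta^t$ that cancels the sampling error on $\mathcal F$. The rows at depth $T$, and the rows of $Q^a$, are base rows of norm $\sqrt d$.

This model is exact. If $|u|\le\eta$, then $|K^au|\le(\beta+\delta)\beta^t$ at depth $t<T$, and $|K^au|\le\sqrt d\le\beta^T$ at depth $T$. Hence $\|K\|\le\beta+\delta$. The size is at most $d^2(T+1)\prod_{t<T}Ak_t$, whose logarithm is

$$\sum_{t<T}(\log d-2t\log\beta)+O(\log d)=\frac{\log^2d}{4\log\beta}+O(\log d).$$

Finally, $\beta$ can be taken arbitrarily close to $1/\gamma$.

**Lower bound.** Take the register MDP with $m=\lceil\log_2d\rceil$ and $L=\lceil\log d/\log(1/\gamma)\rceil$, so that $\log|\mathcal X|=O(\log^2d)$. Partition $\mathcal X$ into *cells* of states that differ only in their youngest noise. Each $P^a(\cdot|x)$ is uniform on a cell.

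Apply Lemma 5 with $k=\lfloor d/2\rfloor$, once to functions of the state and once to functions of the cell. Let $\mathcal F$ be the sum of the two subspaces. With $\zeta=C\log d/\sqrt d$ for a suitable constant $C\ge1$,

$$\|v\|_2\le\zeta\|v\|_1\quad\text{and}\quad|v(Y)|\le\zeta\|v\|_1\qquad\text{for all }v\perp\mathcal F\text{ and all cells }Y.\tag{1}$$

Take a model satisfying both assumptions, with weights scaled so that $\min_i\eta_i=1$. Fix $\beta>1/\gamma$ and define $\delta>0$ by $1-2\delta=1/(\gamma\beta)$. Put $D=\delta/(3\zeta)$ and $T=\lfloor\log D/\log\beta\rfloor\le L$. Call a state *$t$-light* if it carries an anchor of weight at most $\beta^t$.

We claim that, for $1\le t\le T$, every $(t-1)$-light state $x$ has at least $(D/\beta^t)^2$ successors under action $0$ that are $t$-light. Let $i$ be an anchor at $x$ of weight at most $\beta^{t-1}$. Let $\kappa$ be the signed measure on $\mathcal X$ induced by row $i$ of $K^0$. Contraction gives

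$$\sum_j|K^0_{ij}|\eta_j\le\beta^{t-1}/\gamma=(1-2\delta)\beta^t.$$

Thus $\|\kappa\|_1\le\beta^t$, and $|\kappa|$ gives mass at most $1-2\delta$ to the states that are not $t$-light.

By exactness, $v=\kappa-P^0(\cdot|x)$ is orthogonal to $\mathcal F$, and $\|v\|_1\le2\beta^t$. Let $Y$ be the cell of successors of $x$. Then (1) yields

$$\kappa(Y)\ge1-2\zeta\beta^t\ge1-\delta,\qquad\|\kappa\|_2\le2\zeta\beta^t+2^{-m/2}\le\delta\beta^t/D.$$

So the $t$-light states of $Y$ have $\kappa$-mass at least $\delta$, and the claim follows from the Cauchy–Schwarz inequality.

Start from a $0$-light state and apply the claim $T$ times. Since $T\le L$, distinct paths end at distinct states. Therefore

$$\log|\mathcal I|\ge2\sum_{t=1}^T(\log D-t\log\beta)=(1+o(1))\frac{\log^2d}{4\log\beta}.$$

Again $\beta$ can be taken arbitrarily close to $1/\gamma$. ∎

### 5.4 Upper bounds for Banach lattice norms

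**Theorem 6 (Lattice norms, upper bounds).**

*(a) If $A\gamma^2<1$, then $n_{\rm lat}(d)=O(d)$, and a weighted $L^2$ norm achieves this.*

*(b) For every $A$ and $\gamma$, $\log n_{\rm lat}(d)=O\big((\log d)^{3/2}\big)$.*

By Theorem 3, no choice of Lyapunov weights matches either bound. In (b), the saving comes from correcting the sampling errors of many nodes jointly. After one branching of size $d^{O(1)}$, the next $\ell$ steps need only $O(A^\ell)$ samples per node and action. A block of $\ell$ steps thus adds $O(\log d+\ell^2)$ to the logarithm of the size. We need $O(\log d/\ell)$ generations of blocks, and $\ell\approx\sqrt{\log d}$ balances the two terms.

*Proof.* **(a)** Fix $\delta\in(0,1)$ with $\gamma\sqrt A(1+\delta)<1$. Put

$$\bar P=\frac1A\sum_aP^a,\qquad\mu=\frac\delta{1+\delta}\sum_{t\ge0}(1+\delta)^{-t}\rho_0\bar P^t.$$

Then $\mu$ is a distribution, $\mu\bar P\le(1+\delta)\mu$, and $\mu\ge\frac\delta{1+\delta}\rho_0$.

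The sparsification theorem of Batson et al. (2012) states that, for every subspace $\mathcal G\subseteq\mathbb R^{\mathcal X}$, there is a measure $\rho\ge0$ supported on $O(\delta^{-2}\dim\mathcal G)$ states with $\mu g^2\le\rho g^2\le(1+\delta)\mu g^2$ for all $g\in\mathcal G$. Apply it to $\mathcal G=\mathbb R\mathbf 1+\mathcal F+\sum_aP^a\mathcal F$, and take the support of $\rho$ as the anchors.

By Lemma 4(a), $\|f\|_\infty^2=O(d)\,\rho f^2$ on $\mathcal F$. So each $u$ has a unique $\rho$-weighted least-squares fit $Eu\in\mathcal F$, and the model $Q^a=P^aE$ is exact. For $f=Eu$, Jensen's inequality gives

$$\rho\max_a(K^au)^2\le(1+\delta)\sum_a\mu(P^af)^2\le(1+\delta)A\,\mu\bar Pf^2\le(1+\delta)^2A\,\rho f^2\le(1+\delta)^2A\,\rho u^2 .$$

Hence $\|K\|\le(1+\delta)\sqrt A$ in the $L^2$ norm of $\rho/\rho(\mathcal X)$.

**(b)** Fix $\beta>1$ and $\delta>0$ with $\gamma\beta(1+2\delta)<1$. Put

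$$\ell=\lceil\sqrt{\log d}\,\rceil,\qquad k=\lceil A^\ell/\delta^2\rceil,\qquad k_0=25d^2k^2.$$

*Blocks.* A block is a tree of anchors with levels $C_0,\dots,C_\ell$. Its root has $k_0$ children per action, and each node of $C_1,\dots,C_{\ell-1}$ has $k$ children per action. Let $\hat P^a$ average over the $a$-children, and let $|u|_s$ be the root mean square of $u$ on $C_s$. Using Lemma 4(b) for $s=0$ and Lemma 4(c) for $s\ge1$, place the children so that

$$\frac1A\sum_a|(P^a-\hat P^a)f|_s^2\le\frac1k\big(|f|_{s+1}^2+|f|_S^2\big)\qquad(f\in\mathcal F,\ s<\ell).$$

By Euclidean extension, there are linear maps $D^a:\mathbb R^{C_{s+1}}\oplus\mathbb R^S\to\mathbb R^{C_s}$ that agree with $P^a-\hat P^a$ on $\mathcal F$ and satisfy

$$\frac1A\sum_a|D^au|_s^2\le\frac1k\big(|u|_{s+1}^2+|u|_S^2\big)\qquad\text{for all }u.\tag{2}$$

On $C_s$ we set $K^a=\hat P^a+D^a$. These rows are exact.

*The norm of a level.* Let $\hat Mv=\max_a\hat P^av$, which maps functions on one level to functions on the preceding level. For $u$ on $C_s$, define $\|u\|_s^2$ as the value of $\hat M^s(u^2)$ at the root. Replacing each maximum by an average or by a sum shows that

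$$|u|_s\le\|u\|_s\le A^{s/2}|u|_s.$$

Also $\|u\|_s\le\max_{C_s}|u|$. Since $\|\cdot\|_s$ is a maximum of weighted Euclidean seminorms, it is a lattice norm.

Jensen's inequality gives $\|\max_a|\hat P^au|\|_s\le\|u\|_{s+1}$. By (2),

$$\Big\|\max_a|D^au|\Big\|_s^2\le A^s\sum_a|D^au|_s^2\le\delta^2\big(\|u\|_{s+1}^2+|u|_S^2\big).$$

Together these give

$$\Big\|\max_a|K^au|\Big\|_s\le(1+\delta)\|u\|_{s+1}+\delta|u|_S.\tag{3}$$

*The model.* Grow a block from each state of $S$, then a block from each leaf, and so on. Stop at the first depth $T$ that is a multiple of $\ell$ and satisfies $\beta^T\ge\sqrt d$. The final leaves and $Q^a$ use base rows of norm $\sqrt d$. Define the lattice norm $\|u\|$ as the largest of the following numbers:

- $\beta^{-t}\|u\|_s$, over all blocks and levels $s<\ell$, where $t$ is the depth of that level in the forest;
- $\beta^{-T}|u_j|$, over the final leaves $j$.

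If $\|u\|\le1$, then $|u|_S\le1$, and every level at depth $t$ has $\|u\|_s\le\beta^t$. This includes $s=\ell$, because the nodes of that level are roots of blocks or final leaves. By (3) and $\sqrt d\le\beta^T$, we obtain $\|K\|\le\beta(1+2\delta)$.

A block has $\exp(O(\log d+\ell^2))=d^{O(1)}$ nodes, and there are $T/\ell=O(\sqrt{\log d})$ generations of blocks. This gives the stated size. ∎

### 5.5 A lower bound for every Banach lattice norm

**Theorem 7 (Lattice norms, lower bound).** *If $A\gamma^2>1$, then*

$$\log n_{\rm lat}(d)=\Omega\Big(\frac{(\log d)^{3/2}}{\log\log d}\Big).$$

Both the threshold in Theorem 6(a) and the exponent $3/2$ in Theorem 6(b) are therefore optimal. Least squares on $O(d)$ anchors brings $\|K\|$ arbitrarily close to $\sqrt A$. For $A\ge2$, no model of polynomial size improves on this constant in the worst case, whatever its lattice norm.

The proof follows a measure on the anchors through the model of a register MDP. If the model keeps copying the contents of the register, it needs many anchors. If it alters entries after which $\ell$ actions were taken, those actions can carry a message about the entries. Exactness then lets us use the message to amplify the measure by nearly $A^{\ell/2}$, which exceeds the factor $\gamma^{-\ell}$ that contraction permits.

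We need two lemmas, both proved in Appendix A. Write $\|\lambda\|_*=\sup_{\|u\|\le1}\sum_i\lambda_iu_i$ for the dual norm, which is again a lattice norm.

**Lemma 8 (Masking).** *Suppose that $\gamma\|K\|\le1$ in a lattice norm. Let $\lambda\in\mathbb R^{\mathcal I}$ and $\pi:\mathcal I\to\mathcal A$, and let $\xi,\xi'$ map $\mathcal I$ to a common set. Then the vector*

$$\nu_j=\sum_i\lambda_iK^{\pi(i)}_{ij}\,\mathbb 1[\xi(i)=\xi'(j)]$$

*satisfies $\|\nu\|_*\le\gamma^{-1}\|\lambda\|_*$.*

The second lemma approximates the identity matrix by a matrix of low rank. The error is an average of small terms that depend on the row index only through a short message.

**Lemma 9 (Fingerprints).** *Fix $A\ge2$ and $\delta\in(0,1/2)$, and put $\varepsilon_\ell=A^{-(1/2-\delta)\ell}$. For all sufficiently large $\ell$ and all $1\le M\le\ell^2$, there is a random map $h$ on $\{0,1\}^M$ whose collision matrix $H(y,y')=\Pr[h(y)=h(y')]$ has the following properties.*

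*(a) $\log\operatorname{rank}H=O(\ell\log\ell)$.*

*(b) There is a random pair of maps $g:\{0,1\}^M\to\mathbb Z_A^\ell$ and $\psi:\mathbb Z_A^\ell\times\{0,1\}^M\to[-\varepsilon_\ell,\varepsilon_\ell]$ such that*

$$\mathbb 1[y=y']-H(y,y')=\mathbb E\,\psi(g(y),y')\qquad\text{for all }y,y'.$$

*Proof (of Theorem 7).* **Constants.** Fix $b$ with $1/\gamma<b<\sqrt A$. Then fix $\delta\in(0,1/2)$ so small that

$$\omega:=b\gamma(1-\delta)^4>1\qquad\text{and}\qquad b^{1+\delta}<A^{1/2-\delta}.$$

Write $\ell^+=\lceil(1+\delta)\ell\rceil$. We use the register MDP with parameters $m$ and $L$, and put $\ell_0=C_1m$. The integer constant $C_1$ is chosen so large that, for every $m\ge1$, Lemma 9 applies to all $\ell\ge\ell_0$ and

$$\sum_{\ell\ge\ell_0}\ell^{-2}\le\delta,\qquad\frac{\gamma}{b^{\ell^+}\ell^6A^28^m\varepsilon_\ell}\ge\omega\quad\text{for all }\ell\ge\ell_0.\tag{4}$$

This is possible because $b^{\ell^+}\varepsilon_\ell$ decays exponentially in $\ell$, while $8^m\le8^{\ell/C_1}$.

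**The space $\mathcal F$.** For $J\subseteq\{1,\dots,L\}$ with $|J|=t$, the *$J$-record* of a state $x$ is its subword $x_J\in\Sigma^t$. We number the entries of a record $1,\dots,t$, from youngest to oldest.

For each $\ell<t$ in the sequence $\ell_0,\ell_0^+,(\ell_0^+)^+,\dots$, *band $\ell$* consists of the entries $\ell+1,\dots,\min(\ell^+,t)$. Let $y^\ell$ be the concatenation of the noises in band $\ell$ of a record $y$. It has at most $m\ell\le\ell^2$ bits. Define the following matrices on $\Sigma^t\times\Sigma^t$:

- $I_0(y,y')$ indicates that $y$ and $y'$ agree in all actions and in the noises of the entries $1,\dots,\min(\ell_0,t)$;
- $I_\ell(y,y')=\mathbb 1[y^\ell=y'^\ell]$;
- $H_\ell(y,y')=H(y^\ell,y'^\ell)$, with $H$ given by Lemma 9 for this $\ell$ and this string length.

Products of these matrices are entrywise, and products indexed by $\ell$ or $\ell'$ run over bands. Thus $I_0\prod_\ell I_\ell$ indicates $y=y'$. Let $\mathcal F$ be spanned by the functions

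$$x\mapsto\mathbb 1[x_1=s]\,\Big(I_0\prod_\ell H_\ell\Big)(y,x_{J+1}),\qquad s\in\Sigma,\quad J\subseteq\{1,\dots,L-1\},\quad y\in\Sigma^{|J|}.\tag{5}$$

Rank is submultiplicative under entrywise products, and the band indices grow geometrically. Hence

$$\dim\mathcal F\le|\Sigma|\,2^LA^L2^{m\ell_0}\exp(O(L\log L))=\exp\big(O(m^2+L\log L)\big).$$

Take $m=\lfloor c_0\sqrt{\log d}\rfloor$ and $L=\lfloor c_0\log d/\log\log d\rfloor$, with the constant $c_0>0$ small enough that $\dim\mathcal F\le d$. It suffices to show that every exact model with $\gamma\|K\|\le1$ in a lattice norm has size $2^{\Omega(mL)}$.

**A potential.** Scale the norm so that the minimum of $\|\lambda\|_*$ over probability vectors is one.

A *strategy* $\sigma$ on $\Sigma^t$ prescribes the action of each entry as a function of the older entries. Given $J$ with $|J|=t$, let $\mathbb 1_\sigma$ indicate the anchors whose $J$-record obeys $\sigma$.

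A *configuration* is a pair $(J,\lambda)$, where $\lambda$ is a nonzero nonnegative measure on $\mathcal I$ that gives mass at most $|\Sigma|^{-t}$ to each value of the $J$-record. Define

$$\operatorname{cost}(J,\lambda)=\max_\sigma A^t\|\lambda\mathbb 1_\sigma\|_*,\qquad\Psi(J,\lambda)=\frac{b^t\|\lambda\|_1^2}{\operatorname{cost}(J,\lambda)}.$$

The average of $A^t\mathbb 1_\sigma$ over the $A^t$ constant strategies is $\mathbf 1$. So $\operatorname{cost}(J,\lambda)\ge\|\lambda\|_*\ge\|\lambda\|_1$, and

$$\Psi(J,\lambda)\le b^t\|\lambda\|_1\le b^t.\tag{6}$$

**Claim.** *For every configuration $(J,\lambda)$ with $J\subseteq\{1,\dots,L-1\}$, there is a configuration $(J',\lambda')$ with $J'\subseteq\{1\}\cup(J+1)$ and $\Psi(J',\lambda')\ge\omega\,\Psi(J,\lambda)$.*

The claim implies the theorem. Start with $J=\emptyset$ and a probability vector of dual norm one, so that $\Psi=1$. After $r$ applications $J\subseteq\{1,\dots,r\}$, so the claim can be applied $L$ times. By (6), the final configuration has $t\ge L\log\omega/\log b$ and $\|\lambda\|_1\ge b^{-t}$. Its anchors therefore have at least $b^{-t}|\Sigma|^t\ge2^{mt}$ different records, as required.

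**Proof of the claim.** Put $y(i)=x(i)_J$ and $y'(j)=x(j)_{J+1}$. Below, the matrices $I_0$, $I_\ell$ and $H_\ell$ are evaluated at $(y(i),y'(j))$. For $s=(a,z)\in\Sigma$, let

$$\tau(i,s)=2^m\sum_{j:\,x(j)_1=s}K^a_{ij}\,\mathbb 1[y(i)=y'(j)].$$

Apply exactness at anchor $i$ to the function (5) with $y=y(i)$. Every true successor of $x(i)$ has $(J+1)$-record $y(i)$, and our matrices have unit diagonals. Hence

$$1=2^m\sum_{j:\,x(j)_1=s}K^a_{ij}\,I_0\prod_\ell H_\ell .$$

Subtracting and telescoping gives $\tau(i,s)-1=\sum_\ell e_\ell(i,s)$, where

$$e_\ell(i,s)=2^m\sum_{j:\,x(j)_1=s}K^a_{ij}\,I_0\Big(\prod_{\ell'<\ell}H_{\ell'}\Big)(I_\ell-H_\ell)\prod_{\ell'>\ell}I_{\ell'}.\tag{7}$$

Let $G_{\ell,s}=\{i:|e_\ell(i,s)|>\ell^{-2}\}$.

*Case 1: $\lambda(G_{\ell,s})<\ell^{-2}|\Sigma|^{-1}\|\lambda\|_1$ for all bands $\ell$ and all $s$.* In this case we lengthen the record.

Let $\tilde\lambda$ be the restriction of $\lambda$ to the anchors outside all the sets $G_{\ell,s}$. By (4), $\|\tilde\lambda\|_1\ge(1-\delta)\|\lambda\|_1$, and $\tau(i,s)\ge1-\delta$ on the support of $\tilde\lambda$. Put $J'=\{1\}\cup(J+1)$. Let $a(j)$ be the action in $x(j)_1$, and define

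$$\nu_j=\frac1A\sum_i\tilde\lambda_iK^{a(j)}_{ij}\,\mathbb 1[y(i)=y'(j)].$$

The sum of $\nu_j$ over the anchors with $J'$-record $(s,y)$ is $|\Sigma|^{-1}\sum_{i:y(i)=y}\tilde\lambda_i\tau(i,s)$. We can therefore choose $0\le\lambda'\le|\nu|$ giving each such record mass exactly $(1-\delta)|\Sigma|^{-1}\tilde\lambda\{i:y(i)=y\}$. Then $(J',\lambda')$ is a configuration, and $\|\lambda'\|_1\ge(1-\delta)^2\|\lambda\|_1$.

A strategy $\sigma'$ on $\Sigma^{t+1}$ consists of a strategy $\sigma$ on $\Sigma^t$ and a rule $\pi:\Sigma^t\to\mathcal A$ for the youngest action. We have

$$A^{t+1}\nu_j\mathbb 1_{\sigma'}(j)=A^t\sum_i\tilde\lambda_i\mathbb 1_\sigma(i)\,K^{\pi(y(i))}_{ij}\,\mathbb 1\big[(\pi(y(i)),y(i))=(a(j),y'(j))\big].$$

Lemma 8 gives $\operatorname{cost}(J',\lambda')\le\gamma^{-1}\operatorname{cost}(J,\lambda)$. So $\Psi$ grows by a factor of at least $b\gamma(1-\delta)^4=\omega$.

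*Case 2: some $G=G_{\ell,s}$, with $s=(a,z)$, has $\lambda(G)\ge\ell^{-2}|\Sigma|^{-1}\|\lambda\|_1$.* In this case we shorten the record and reduce the cost.

The *tail* of a record consists of its $t'=\max(t-\ell^+,0)$ entries older than band $\ell$. Let $J'$ consist of the $t'$ largest elements of $J+1$. The $J'$-record of $j$ is then the tail of $y'(j)$. Let $\mathbf a(y)\in\mathbb Z_A^\ell$ list the actions in the entries $1,\dots,\ell$ of $y$.

Draw the following independently: the pair $(g,\psi)$ of Lemma 9 for band $\ell$, the map $h_{\ell'}$ of Lemma 9 for each band $\ell'<\ell$, and a uniform $c\in\mathbb Z_A^\ell$. Put

$$\tilde\lambda_i=\lambda_i\mathbb 1_G(i)\operatorname{sign}e_\ell(i,s),\qquad w_i=A^\ell\,\mathbb 1\big[\mathbf a(y(i))=g(y(i)^\ell)+c\big],$$

and define the random vector

$$\nu_j=\sum_i\tilde\lambda_iw_iK^a_{ij}\;I_0\prod_{\ell'<\ell}\mathbb 1\big[h_{\ell'}(y(i)^{\ell'})=h_{\ell'}(y'(j)^{\ell'})\big]\prod_{\ell'>\ell}I_{\ell'}.\tag{8}$$

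In every nonzero term of (8), the records $y(i)$ and $y'(j)$ have the same tail and the same actions. In particular, $g(y(i)^\ell)=\mathbf a(y'(j))-c$, so the message can be read from $j$.

For $o\in\Sigma^{t'}$, let $G_o$ be the set of $i\in G$ for which $y(i)$ has tail $o$. The average of $w_i$ over $c$ is one. Lemma 9(b) and (7) therefore give

$$2^m\,\mathbb E\sum_{j:\ x(j)_1=s,\ x(j)_{J'}=o}\nu_j\,\psi\big(\mathbf a(y'(j))-c,\;y'(j)^\ell\big)=\sum_{i\in G_o}\lambda_i|e_\ell(i,s)|\ge\ell^{-2}\lambda(G_o).$$

Since $|\psi|\le\varepsilon_\ell$, we can choose

$$0\le\lambda'\le\ell^22^m\varepsilon_\ell\,\mathbb E|\nu|$$

giving each $J'$-record $o$ mass exactly $\lambda(G_o)$. This mass is at most $|\Sigma|^{t-t'}|\Sigma|^{-t}=|\Sigma|^{-t'}$. So $(J',\lambda')$ is a configuration, and $\|\lambda'\|_1=\lambda(G)$.

To bound its cost, fix the random choices and a strategy $\sigma'$ on tails. Let $\mathbb 1^{\rm tail}_{\sigma'}(i)$ indicate that the tail of $y(i)$ obeys $\sigma'$. Consider the $A^{t-t'-\ell}$ strategies $\sigma$ on $\Sigma^t$ that

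- follow $\sigma'$ on the tail,
- prescribe constant actions in band $\ell$, and
- prescribe the actions $g(y^\ell)+c$ in the entries $1,\dots,\ell$.

These are valid strategies, because band $\ell$ is older than the entries $1,\dots,\ell$. The average of $A^t\mathbb 1_\sigma$ over them is $A^{t'}w\mathbb 1^{\rm tail}_{\sigma'}$.

The product of indicators in (8) is a mask of the kind in Lemma 8, and it forces equal tails. Hence

$$A^{t'}\|\nu\mathbb 1_{\sigma'}\|_*\le\gamma^{-1}A^{t'}\|\lambda w\mathbb 1^{\rm tail}_{\sigma'}\|_*\le\gamma^{-1}\operatorname{cost}(J,\lambda).$$

By convexity and the lattice property, $\operatorname{cost}(J',\lambda')\le\gamma^{-1}\ell^22^m\varepsilon_\ell\operatorname{cost}(J,\lambda)$. Since $t-t'\le\ell^+$ and $|\Sigma|=A2^m$, (4) gives

$$\frac{\Psi(J',\lambda')}{\Psi(J,\lambda)}\ge b^{-\ell^+}\cdot\frac1{\ell^4|\Sigma|^2}\cdot\frac{\gamma}{\ell^22^m\varepsilon_\ell}\ge\omega .$$

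This proves the claim and the theorem. ∎

## 6 Discussion and summary

Ávila Pires and Szepesvári (2016) used Banach lattices to simplify and unify policy error bounds. Theorems 3 and 6 show that this generality also changes which models can be certified. For every $A$ and $\gamma$, there are MDPs on which a suitable lattice norm permits superpolynomially fewer anchors than any weighted supremum norm.

The closest lower bounds that we know come from three areas.

- Ahmadi and Jungers (2015) show that polytopic Lyapunov functions of switched linear systems can need arbitrarily many facets in a fixed dimension, using systems that approach instability. Here the discount factor is fixed and the dimension grows.
- Query lower bounds for planning with linear features, such as that of Weisz et al. (2021), concern an unknown MDP. Our obstruction persists when the MDP is known.
- Bourgain (1992) showed that the uniform approximation function of $L^p$, $p\ne2$, has no polynomial bound. This function measures the rank that a bounded operator needs in order to fix a given subspace. Theorem 7 is related in spirit, but the model chooses its own lattice and can spread its compression over many steps.

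Several tools in our proofs are borrowed. Telescoping between an identity and a simpler operator recalls the trace argument of Enflo (1973). The hash functions in Lemma 9 are iterated fingerprints of Rabin (1981), and Lemma 8 is the classical extraction of a block diagonal by random signs. Lemma 4(b) is Maurey's argument (Pisier, 1981), and the use of an optimal design for extrapolation follows Lattimore et al. (2020).

One might hope to escape Theorem 7 by giving up the lattice property. With twice as many actions this fails, because actions can simulate changes of sign.

**Theorem 10 (Arbitrary norms).** *Suppose that $\lfloor A/2\rfloor\gamma^2>1$. Then the lower bound of Theorem 7 holds for exact models that satisfy $\max_\pi\gamma\|K^\pi\|\le1$ in any norm on $\mathbb R^{\mathcal I}$.*

*Proof.* Take the MDP and the space $\mathcal F$ of Theorem 7 for $\lfloor A/2\rfloor$ actions. Add a sign $\theta\in\{\pm1\}$ to the state. Action $(a,\pm)$ moves $x$ according to $P^a$ and multiplies $\theta$ by $\pm1$. If $A$ is odd, duplicate one action. Use the space of functions $\theta f(x)$ with $f\in\mathcal F$.

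Given an exact model with anchors at $(x(i),\theta_i)$, put $\bar K^a=(K^{a,+}-K^{a,-})/2$. For every diagonal sign matrix $D$ and every $\pi$, the matrix $D\bar K^\pi$ is half the difference of two policy matrices of the model. Hence $\gamma\|D\bar K^\pi\|\le1$.

The norm $\|u\|'=\max_D\|Du\|$ is invariant under changes of sign, so it is a lattice norm. It satisfies $\gamma\|\bar K^\pi u\|'\le\|u\|\le\|u\|'$. The matrices $(\theta_i\bar K^a_{ij}\theta_j)_{ij}$ obey the same bound, and they are exact on $\mathcal F$ for the original MDP with anchors at $x(i)$. The proof of Theorem 7 uses only these two properties. ∎

The results have several limitations. The bounds on $\log n_{\rm lat}(d)$ differ by a factor of $\log\log d$, and the boundary case $A\gamma^2=1$ remains open. The lower bounds concern exact models whose right factor is a join-homomorphism. The upper bounds assume a known kernel and do not address learning. Theorem 6(b) uses clones, and we do not know whether it needs them. Theorem 6(a) uses none, and in Theorem 3 they can be removed by keeping the lightest anchor at each state and moving the coefficients of the others onto it.

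To summarize, contraction costs only a constant factor in model size when $A\gamma^2<1$. When $A\gamma^2>1$, its worst-case cost is superpolynomial in every Banach lattice. Choosing the lattice well lowers the logarithm of the size from order $\log^2d$ to $(\log d)^{3/2+o(1)}$, and no further.

## References

- A. A. Ahmadi and R. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. arXiv:1504.03761, 2015.
- B. Ávila Pires and Cs. Szepesvári. Policy error bounds for model-based reinforcement learning with factored linear models. *COLT*, 2016.
- J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.
- J. Bourgain. A remark on the behaviour of $L^p$-multipliers and the range of operators acting on $L^p$-spaces. *Israel J. Math.* 79, 1992.
- P. Enflo. A counterexample to the approximation problem in Banach spaces. *Acta Math.* 130, 1973.
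- A. Garnaev and E. Gluskin. The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR* 277, 1984.
- G. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.
- C. Grimm, A. Barreto, S. Singh and D. Silver. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.
- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR* 41, 1977.
- M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.
- T. Lattimore, Cs. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- D. Ormoneit and Ś. Sen. Kernel-based reinforcement learning. *Machine Learning* 49, 2002.
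- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- M. Rabin. Fingerprinting by random polynomials. Technical report, Harvard University, 1981.
- R. Shariff and Cs. Szepesvári. Efficient planning in large MDPs with weak linear function approximation. *NeurIPS*, 2020.
- J. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning* 22, 1996.
- J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42, 1997.
- G. Weisz, P. Amortila and Cs. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.
- A. Winnicki, J. Lubars, M. Livesay and R. Srikant. The role of lookahead and approximate policy evaluation in reinforcement learning with linear value function approximation. arXiv:2109.13419, 2021.
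- H. Yao, Cs. Szepesvári, B. Ávila Pires and X. Zhang. Pseudo-MDPs and factored linear action models. *IEEE ADPRL*, 2014.
- A. Zanette, A. Lazaric, M. Kochenderfer and E. Brunskill. Limiting extrapolation in linear approximate value iteration. *NeurIPS*, 2019.

## Appendix A. General results

*Proof (of Lemma 4).* By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\rho_0$ on at most $d(d+1)/2$ states such that $\mathcal F$ has a $\rho_0$-orthonormal basis $\phi$ with $\|\phi(x)\|_2^2\le d$ for all $x$. For $f=\theta^\top\phi$ we have $|f|_S=\|\theta\|_2$, which gives (a).

For (b), form $\hat p$ from $k$ independent draws from $p$. Then $\mathbb E\|(\hat p-p)\phi\|_2^2\le d/k$, and some outcome is at most this mean.

For (c), form all the $\hat p_i$ independently in the same way, and put

$$\Delta_i=(\hat p_i-p_i)\phi,\qquad Z_i=\Delta_i\Delta_i^\top-\frac1k\hat p_i(\phi\phi^\top),\qquad Z=\frac1N\sum_iZ_i.$$

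Then $\mathbb EZ_i=-\frac1k(p_i\phi)(p_i\phi)^\top\preceq0$, and the Frobenius norm of $Z_i$ is at most $5d$. By independence,

$$\mathbb E\|Z-\mathbb EZ\|_F^2\le25d^2/N\le k^{-2}.$$

For some outcome, therefore, $\theta^\top Z\theta\le\|\theta\|_2^2/k$ for all $\theta$. This is (c). ∎

*Proof (of Lemma 8).* Give each label an independent uniform sign. Let $D$ and $D'$ be the diagonal matrices holding the signs of $\xi(i)$ and of $\xi'(j)$. Then $\nu=\mathbb E[\lambda DK^\pi D']$. Sign matrices are isometries of the dual norm, and right multiplication by $K^\pi$ has norm at most $1/\gamma$ in it. ∎

*Proof (of Lemma 9).* Put $k=\lfloor(\ell/2)\log_2A\rfloor$ and $k'=\lceil(1-\delta)k\rceil$. For large $\ell$ we have $k\ge\ell/3$ and $k/2\le k'\le(1-\delta/2)k$.

One *round* of hashing cuts a string into blocks of $k$ bits, padding with zeros. It reads the blocks as polynomials over $\mathbb F_2$ of degree less than $k$, reduces them all modulo one uniformly random irreducible polynomial of degree $k'$, and concatenates the residues. Let $h_r$ be the composition of $r$ independent rounds. Put $h=h_{r_0}$, where $r_0=\lceil(4/\delta)\log k\rceil$.

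(a) A round turns a string of length $M'$ into one of length at most $(1-\delta/2)M'+k$. The output of $h$ thus has at most $M/k^2+2k/\delta=O(k)$ bits. There are at most $2^{kr_0}$ choices of $h$, and the collision matrix of each has rank $2^{O(k)}$. This proves (a).

(b) For $e\in\{k',k\}$, let $q$ be a uniformly random irreducible polynomial of degree $e$. For a polynomial $p$ of degree at most $2k-2$, define

$$\chi_e(p)=\frac{\Pr[q\text{ divides }p]-2^{-e}}{1-2^{-e}}.$$

There are at least $2^e/(2e)$ irreducible polynomials of degree $e$, and at most three of them divide a given nonzero $p$. Hence $|\chi_e(p)|\le12k2^{-k'}$ for $p\ne0$. Moreover $\chi_e(0)=1$. So $\chi=\chi_k-\chi_{k'}$ satisfies $|\chi|\le24k2^{-k'}$ everywhere, including at zero.

For a string $v$ with blocks $v_1,v_2,\dots$, let $\Lambda(v)=\sum_nc_nv_n$, where the $c_n$ are independent uniform polynomials of degree less than $k$. Let $v,v'$ have the same length. If $q$ divides every $v_n-v'_n$, then it divides $\Lambda(v)-\Lambda(v')$. Otherwise $\Lambda(v)-\Lambda(v')$ is uniform modulo $q$, because each $c_n$ is uniform in the field of residues. Therefore

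$$\mathbb E\,\chi_e(\Lambda(v)-\Lambda(v'))=\Pr[q\text{ divides every }v_n-v_n'].$$

For $e=k$ the right side is $\mathbb 1[v=v']$. For $e=k'$ it is the probability that $v$ and $v'$ collide in one round. Taking $v=h_r(y)$ and $v'=h_r(y')$, with $\Lambda$ independent of $h_r$, gives

$$\Pr[h_r(y)=h_r(y')]-\Pr[h_{r+1}(y)=h_{r+1}(y')]=\mathbb E\,\chi\big(\Lambda(h_r(y))-\Lambda(h_r(y'))\big).$$

The left sides sum over $0\le r<r_0$ to $\mathbb 1[y=y']-H(y,y')$. The required identity thus holds with $r$ uniform in this range and

$$g=\Lambda\circ h_r,\qquad\psi(p,y')=r_0\,\chi(p-g(y')).$$

There are $2^{2k-1}\le A^\ell$ polynomials of degree at most $2k-2$. Identify them with distinct elements of $\mathbb Z_A^\ell$, and set $\psi=0$ on the remaining elements. Finally,

$$|\psi|\le24r_0k2^{-k'}\le48r_0k\,A^{-(1-\delta)\ell/2}\le\varepsilon_\ell$$

for all sufficiently large $\ell$. ∎

## Appendix B. MDP-specific results

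**The meaning of exactness.** Let Assumption 2 hold, and regard clones as states, so that $K^a=RQ^a$ and $u^*=RU^*$. If the model is exact and $V^*\in\mathcal F$, then $RV^*$ is a fixed point of $\hat{\mathcal T}$. Hence $u^*=RV^*$ and $U^*=V^*$.

Conversely, fix $f\in\mathcal F$, an action $a$ and a number $c>0$. The rewards $r^{a'}=f-\gamma P^{a'}f-c\,\mathbb 1[a'\ne a]$ give $V^*=f$. If $U^*=f$, then

$$0=\max_{a'}\big(\gamma(Q^{a'}R-P^{a'})f-c\,\mathbb 1[a'\ne a]\big).$$

For large $c$ this says that $Q^aRf=P^af$.

*Proof (of Proposition 2).* For the upper bound, fix $0<\delta<1-\gamma$. The evaluation functionals lie in the unit ball of the dual of $(\mathcal F,\|\cdot\|_\infty)$. A maximal $\delta$-separated set of them has at most $(1+2/\delta)^d$ elements. With the corresponding states as anchors, $\|Rf\|_\infty\ge(1-\delta)\|f\|_\infty$ on $\mathcal F$. By the Hahn–Banach theorem, each functional $f\mapsto(P^af)(x)$ is represented by a row of $\ell_1$ norm at most $1/(1-\delta)<1/\gamma$.

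For the lower bound, let every action move one step along a cycle of $N$ states, and take $\mathcal F$ from Lemma 5 with $k=d$. We can choose $N$ with $\log N=\Omega(d)$ and

$$C_0\sqrt{\log(eN)/d}\,(1+1/\gamma)<1.$$

Suppose that a state carries an anchor but its successor does not. The signed measure induced by that anchor's row, minus the point mass at the successor, is a vector $v\perp\mathcal F$ with $\|v\|_2\ge1$ and $\|v\|_1\le1+1/\gamma$. This contradicts Lemma 5. Hence all $N$ states carry anchors. ∎
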